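# The Minimal Release for Species Replacement and Its Dependence on the Release Period

Claude

*Autonomous unpublished manuscript*

## Abstract

How many individuals of a species $S_2$ must be released, at dates $\tau$ apart, to displace an established competitor $S_1$? We study this minimal number $V(\tau)$ for the competition model of Alves, Oliva and Schaerer, at all admissible parameters, and for a class of bistable planar systems containing it. The system starts at the resident equilibrium, with no deadline and no cap on a release. We find the exact infimum $V_0$ over all calendars. We prove that there is a critical period $\tau_*\in(0,\infty)$ such that one release is optimal if and only if $\tau\ge\tau_*$. For short periods we describe every optimal schedule and expand $V(\tau)$ up to an error $O(\tau^4)$. The leading excess over $V_0$ is quadratic, and the cubic term oscillates in $1/\tau$. Finally, a single integral, when nonzero, decides whether more frequent releases are always cheaper at short periods. They are for the published mosquito parameters, but not for every system in the class.

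## 1 Introduction

When two populations exclude each other, a newcomer displaces the resident only if enough individuals are introduced. This is the basis of *Wolbachia* replacement programmes against *Aedes aegypti*. The insects are costly and are released on fixed dates, so a programme must choose both a total stock and a frequency.

Alves, Oliva and Schaerer [1] added impulsive releases to a model with an Allee effect due to Campo-Duarte and coauthors (see [2]). They asked for the least number of individuals that ensures fixation at a prescribed frequency. They treated the problem numerically, and reported totals that were not monotone in the period.

Exact answers are known for scalar equations describing the proportion of infected mosquitoes, which arise in the limit of large fecundity. There the optimum is one release phase at maximal rate [3]. Nadin, Nahmani and Vauchelet [4] find the best date for one instantaneous release in a seasonal scalar equation. Pulse optimization in an epidemic model also returns a single *Wolbachia* release [5]. On the other hand, simulations of models with crowding can favour several batches [6], and suboptimal impulsive schedules have been derived from continuous controls [7]. We know of no earlier determination of how the optimal stock depends on the period in a two-population replacement model.

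We work directly with the planar system, started at the resident equilibrium and without deadline or cap. Our hypotheses, (H1) and (H2) below, hold for every admissible parameter set in [1]. We prove the following.

- The least stock over all calendars is one explicit integral, whose endpoint is where a given curve meets the separatrix (Theorem 1).
- For every period an optimal schedule exists, and its duration is bounded independently of the period (Theorem 2).
- One release is optimal exactly when the period is at least a critical value (Theorem 3).
- For short periods, we obtain the optimal amounts to leading order and the optimal stock to third order (Theorem 4).
- For short periods, the stock increases with the period if the mean square of the limiting release rate exceeds the square of its smaller endpoint value. Under the reverse strict inequality, monotonicity fails at arbitrarily short periods (Theorem 5).

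Several tools are borrowed. Theorem 1 uses Miele's idea of writing the cost as a line integral [8]. Singular curves play a similar role for sterile insects [9] and for controlled fronts [10]. Quadratic sampling errors are familiar in linear control [11]. The almost conserved quantity in Appendix C is a modified energy in the sense of geometric integration [12].

Section 2 sets up the problem and Section 3 analyses the phase plane. Section 4 contains the main theorems. Section 5 applies them to the parameters of [1], and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Model Formulation

Between releases, the model of [1] is

$$
\dot S_1=S_1\Big(\psi_1-\frac{r_1}{K_1}(S_1+S_2)\Big)\Big(\frac{S_1}{K_0}-1\Big)-\delta_1S_1,\qquad
\dot S_2=r_2S_2\Big(1-\frac{S_1+S_2}{K_2}\Big).\tag{1}
$$

All parameters are positive and $r_1=\psi_1-\delta_1$. A release of size $u_k\ge0$ at time $t_k$ adds $u_k$ to $S_2$. The equilibria $(K_b,0)$ and $(K_*,0)$ give the Allee threshold and the carrying capacity of $S_1$. Of the standing assumptions of [1], we need only

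$$K_0<K_b<K_2<K_*.\tag{2}$$

We treat more generally the systems

$$\dot S_1=-c(S_1)\big(S_2-n(S_1)\big),\qquad \dot S_2=-aS_2\big(S_2-m(S_1)\big),\tag{3}$$

where $a>0$ and $c,n,m$ are smooth near an interval $[x^*,K_*]$. We write $x$ for a value of $S_1$, and put $g=n-m$.

**(H1)** On $[x^*,K_*]$ we have $c>0$, $m_x\le0$ and $g_x>0$. Moreover $g(x^*)=0$, $n>0$ on $[x^*,K_*)$, and $n(K_*)=0>n_x(K_*)$.

Then $(K_*,0)$ is stable and $(x^*,n(x^*))$ is a saddle. Define

$$Z=\sqrt{ng},\qquad R=n+g+2Z,\qquad F=m_xn-n_xR,\qquad \hat u=aZR+\tfrac12cF.\tag{4}$$

The function $\hat u$ will be the release rate that keeps the state on the curve $S_2=n+Z$. By (H1), $\hat u(x^*)<0<\hat u(K_*)$.

**(H2)** $\hat u$ has exactly one zero in $(x^*,K_*)$.

For $S_1>K_0$, model (1) has the form (3) with

$$a=\frac{r_2}{K_2},\quad c=\frac{r_1x(x-K_0)}{K_0K_1},\quad m=K_2-x,\quad n=\frac{\psi_1K_1}{r_1}-x-\frac{D}{x-K_0},\quad D=\frac{\delta_1K_0K_1}{r_1}.\tag{5}$$

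**Proposition 1.** *Model (1) satisfies (H1) and (H2) whenever (2) holds. So does the Lotka–Volterra system $\dot S_1=r_1S_1(1-S_1-a_{12}S_2)$, $\dot S_2=r_2S_2(1-S_2-a_{21}S_1)$ when $a_{12}\ge17/16$ and $a_{21}>1$.*

A *schedule* is a finite list of dates $t_0<\dots<t_N$ and amounts $u_k\ge0$, applied to the state $(K_*,0)$. Its cost is $J=\sum u_k$. It is *successful* if $S_1$ reaches $x^*$ in finite time. We set

$$V(\tau)=\inf\{J:\text{ the schedule is successful and } t_{k+1}-t_k=\tau \text{ for all }k\}.$$

Zero amounts are allowed, so dates may be skipped. The next statement connects $V$ with the problem posed in [1].

**Proposition 2.** *For model (1) under (2), let $V(\tau,T)$ be the infimum of $J$ over schedules with dates among $\tau,2\tau,\ldots\le T$ that achieve $S_1(T)<K_b$. Then $V(\tau,T)$ is nonincreasing in $T$ and tends to $V(\tau)$ as $T\to\infty$.*

Both propositions are proved in Appendix A. Hypotheses (H1) and (H2) are assumed from now on.

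## 3 Model Dynamics Analysis

### 3.1 Coordinates and the separatrix

Put
$$s=\int_{S_1}^{K_*}\frac{dx}{c(x)},\qquad z=S_2-n(S_1),$$
and let $s^*$ correspond to $x^*$. We regard functions of $x$ as functions of $s$, and a prime denotes $d/ds$. System (3) becomes

$$\dot s=z,\qquad \dot z=-az^2-b(s)z-aw(s),\qquad w=ng=Z^2,\quad b=a(n+g)-cn_x.\tag{6}$$

A release adds $u_k$ to $z$. We call a solution of (6) without releases *free*. The constraints $s\ge0$ and $z\ge-n$ are preserved in forward time.

We have $w>0$ on $(0,s^*)$, $w'(0)>0>w'(s^*)$ and $b(0)>0$. With
$$U(s,z)=\tfrac12w'+az^2+bz+aw,$$
the second equation of (6) reads $\dot z=\frac12w'-U$. Substituting (4) gives $\hat u(s)=U(s,Z(s))$.

One branch of the stable manifold of the saddle $(s^*,0)$ is a smooth graph $z=\zeta(s)>0$, $s<s^*$, with $\zeta'(s^*)<0$. It satisfies

$$\zeta'=-b-a(\zeta+h),\qquad h:=w/\zeta.\tag{7}$$

As $s$ decreases, $\zeta$ cannot vanish: on $[0,s^*-\varepsilon]$ the right side of (7) is negative for small $\zeta>0$. It cannot blow up either, since that side grows linearly. Hence the graph extends to $s=0$, with $\zeta(0)>0$. The function $h$ is smooth on $[0,s^*]$, and $h(s)\ge\ell s$ for some $\ell>0$.

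In the original variables this separatrix is $S_2=\sigma(S_1)$, where $\sigma=n+\zeta$ and

$$\sigma_x=\frac ac\,(n+g+\zeta+h)>0.\tag{8}$$

The threshold for a single release is $V_\infty:=\zeta(0)=\sigma(K_*)$.

### 3.2 The deficit

The *deficit* $d=\zeta(s)-z$ is the amount needed to reach the separatrix at once. A release lowers it by $u_k$. Along free solutions, (6) and (7) give

$$\dot d=-a\big(z-h(s)\big)\,d.\tag{9}$$

Call a schedule *critical* if $u_0>0$, $d>0$ before the last release, and $d=0$ after it. Its trajectory stays in the compact set $\{0\le s\le s^*,\ -n\le z\le\zeta\}$.

**Lemma 1.** *A schedule is successful if and only if $d$ becomes negative. Consequently $V(\tau)$ is the infimum of $J$ over critical schedules of period $\tau$. Every critical schedule satisfies*

$$J=V_\infty-a\int_{t_0}^{t_N}(z-h)(\zeta-z)\,dt.\tag{10}$$

*Proof.* While $d\ge0$ we have $\dot s\le\zeta(s)\le C(s^*-s)$, so $s^*$ is not reached. Once $d<0$, the quantity $|d|e^{as}$ is nondecreasing by (9). Then $z\ge|d|$ is bounded below by a positive constant, and $s^*$ is reached.

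A successful schedule can be truncated to a cheaper critical one. A critical schedule becomes successful after any increase of $u_N$. Finally, (10) is the balance of $d$, which goes from $V_\infty$ to $0$. ∎

An *optimal schedule* will mean a critical schedule of period $\tau$ and cost $V(\tau)$.

### 3.3 The region where waiting pays

**Lemma 2.** *There is $s_1\in(0,s^*)$ such that $\zeta>Z$ on $[0,s_1)$ and $\zeta<Z$ on $(s_1,s^*)$. On $[0,s_1]$ we have $\hat u>0$ and $b+2aZ>0$. Moreover,*

$$(\zeta-Z)'(s_1)=-\hat u(s_1)/Z(s_1).\tag{11}$$

*Proof.* By (7), the function $\Delta=\zeta^2-w$ satisfies
$$\Delta'=-2\hat u-\Big(2a+\frac{2b}{\zeta+Z}\Big)\Delta .$$
Let $\bar s$ be the zero of $\hat u$. After multiplication by a positive integrating factor, $\Delta$ strictly decreases on $[0,\bar s]$ and strictly increases on $[\bar s,s^*)$. It is positive at $0$. It is negative near $s^*$, where $\zeta^2$ has a double zero and $w$ a simple one. So it has exactly one zero $s_1$ in $(0,s^*)$, and $s_1<\bar s$. The displayed equation gives (11).

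Now let $s\le s_1$. If $w'(s)\le0$, then $Z(b+2aZ)=\hat u-w'/2>0$. If $w'(s)>0$, then $(ng)_x<0$, which forces $n_x<0$ and hence $b>0$. ∎

By (9), a positive deficit decreases without any release exactly in the region
$$\mathcal G=\{h(s)<z<\zeta(s)\}.$$
This region lies in $\{s<s_1\}$.

**Lemma 3.** *A free solution with $d>0$, other than the origin, can meet the curve $z=h(s)$ only by crossing it downward. Followed backward in time, a free solution through a point of $\mathcal G$ stays in $\mathcal G$ until it reaches a point $(0,v)$ with $0<v<V_\infty$.*

*Proof.* At a meeting point we have $0<s<s_1$ and $\frac{d}{dt}(z-h)=h(\zeta'-h')$. Since $h+\zeta\ge2Z$, Lemma 2 gives
$$\zeta(h'-\zeta')=w'+(h+\zeta)\big(b+a(h+\zeta)\big)\ge w'+2Z(b+2aZ)=2\hat u>0 .$$
This proves the first claim. In $\mathcal G$ we have $\dot z\le-z(b+2aZ)<0$. So in backward time $z$ increases, and $s$ reaches $0$ in finite time. ∎

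## 4 Impulsive Optimal Control Problem

### 4.1 The least stock over all calendars

Let $x_1$ correspond to $s_1$. It is the point where the curve $S_2=n+\sqrt{ng}$ meets the separatrix. Define

$$V_0=Z(s_1)+\int_0^{s_1}(b+2aZ)\,ds=n(x_1)+Z(x_1)+a\int_{x_1}^{K_*}\frac{(\sqrt n+\sqrt g)^2}{c}\,dx.\tag{12}$$

Let $s_*(t)$ solve $\ddot s_*=\frac12w'(s_*)$ with $s_*(0)=\dot s_*(0)=0$. It is smooth and even, and $\dot s_*^2=w(s_*)$. It first reaches $s_1$ at the time
$$T_*=\int_{x_1}^{K_*}\frac{dx}{cZ}<\infty .$$
Put
$$u_*(t)=U(s_*(t),\dot s_*(t)),\qquad \alpha=u_*(0),\qquad\beta=u_*(T_*).$$
On $[0,T_*]$ we have $u_*=\hat u(s_*)>0$. A continuous release at the rate $u_*$ carries the resident equilibrium to the separatrix along $z=Z(s)$, and uses the stock $V_0$.

**Theorem 1.** *Under (H1) and (H2), the infimum of $J$ over successful schedules with arbitrary dates is $V_0$. With $Y=\min(Z,\zeta)$, every critical schedule satisfies*

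$$J-V_0\ge a\int_{\mathbb R}\big(z-Y(s)\big)^2dt>0.\tag{13}$$

*Proof.* Let $\Phi(s)=\zeta(s)+\int_0^s(b+2aZ)$. By (7),

$$\Phi'=-a(\zeta-Z)^2/\zeta,\qquad\Phi(0)=V_\infty,\qquad\Phi(s_1)=V_0.\tag{14}$$

After its last release, a critical trajectory follows the separatrix and eventually has $s>s_1$. Differentiating $\Phi(\min(s,s_1))$ along it and using (10), we get
$$J-V_0=a\int_{\mathbb R}\Big[\mathbf 1_{\{s<s_1\}}\,z\,\frac{(\zeta-Z)^2}{\zeta}-(z-h)(\zeta-z)\Big]dt .$$
For $s<s_1$ the bracket equals $(z-Z)^2$. For $s\ge s_1$ it equals $(h-z)(\zeta-z)\ge(\zeta-z)^2$, because $h\ge\zeta\ge z$ there.

The integral in (13) is positive because $z=u_0>Y(0)$ just after the first release. Schedules with $J\to V_0$ are constructed in Appendix B.2. ∎

### 4.2 Optimal schedules exist and have bounded duration

**Theorem 2.** *Under (H1) and (H2), an optimal schedule exists for every $\tau>0$, and $V$ is continuous. There is a constant $T_{\max}$, independent of $\tau$, such that every optimal schedule has $t_N-t_0\le T_{\max}$.*

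*Proof.* First restrict to schedules spanning at most $L$ periods. Write $u_k=\lambda_kd(t_k^-)$ with $\lambda_k\in[0,1]$ and $\lambda_L=1$. The cost is continuous in $(\lambda,\tau)$. So the restricted minimum is attained and is continuous in $\tau$. It suffices to bound the duration of a restricted minimizer independently of $L$ and $\tau$.

Take such a minimizer, with $t_0=0$ and $u_0,u_N>0$. Put $G(t)=\int_0^t(z-h)\,dt=s(t)-\int_0^th\,dt$. By (9),
$$d(t_k^+)=\sum_{j>k}u_j\,e^{a(G(t_j)-G(t_k))}.$$
We could have finished at $t_k$, so minimality gives $\sum_{j>k}u_j\le d(t_k^+)$. Hence for each $k<N$ there is $j>k$ with $G(t_j)\ge G(t_k)$. Iterating,

$$G(t_N)\ge G(t_k)\qquad(0\le k\le N).\tag{15}$$

For $k=0$ this gives $\ell\int_0^{t_N}s\,dt\le s^*$. Also $z\ge-n\ge-Cs$ and $\int_0^{t_N}z\,dt\le s^*$. Therefore $\int_0^{t_N}(s+|z|)\,dt\le C$.

Let $(p,\phi)$ be the continuous solution of the adjoint system

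$$\dot p=(b'z+aw')\phi,\qquad\dot\phi=-p+(b+2az)\phi,\qquad(p,\phi)(t_N)=\big(-\zeta'(s(t_N)),1\big).\tag{16}$$

Then $\phi(t)$ is the decrease of the last release per unit added at time $t<t_N$. Minimality therefore gives $\phi(t_k)\le1$, with equality when $u_k>0$.

The Jacobian of (6) equals its value at the origin, a stable matrix, plus $O(s+|z|)$. Gronwall's inequality now gives $1=\phi(0)\le Ce^{-\gamma t_N}$, with $C,\gamma>0$ independent of $L$ and $\tau$. This bounds $t_N$. ∎

We record the optimality conditions, extending (16) to all times.

**Lemma 4.** *For an optimal schedule, $\phi>0$. For $-1\le k\le N+1$ we have $\phi(t_k)\le1$, with equality when $u_k>0$. With $B=b+2az$,*

$$\ddot\phi=B\dot\phi-2aU\phi\ \text{ between releases},\qquad\dot\phi(t_k^+)-\dot\phi(t_k^-)=2au_k\phi(t_k).\tag{17}$$

*After the last release, $\dot\phi=a(\zeta-h)\phi$.*

*Proof.* Formula (17) follows from (16). After $t_N$, differentiating (7) shows that $p=-\zeta'\phi$ persists, which gives the last assertion.

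The condition at $t_{-1}$ comes from adding a small earlier release. Withholding an amount $\varepsilon$ at $t_N$ leaves the deficit $\varepsilon/\phi(t_{N+1})+o(\varepsilon)$ at $t_{N+1}$, which gives the condition there.

System (3) is competitive, so an infinitesimal addition to $S_2$ evolves into a perturbation with $\delta S_1\le0<\delta S_2$. By (8), $\phi=\delta S_2-\sigma_x\,\delta S_1>0$, the right side being evaluated at $t_N$. ∎

### 4.3 The critical period

For $0<v<V_\infty$, let $d_v(t)$ be the deficit along the free solution issued from $(s,z)=(0,v)$. Define
$$\theta(v)=\sup\{t>0:\ d_v(t)<d_v(0)\},\qquad\tau_*=\sup_{0<v<V_\infty}\theta(v).$$
Thus $\theta(v)$ is the time after which the deficit left by one insufficient release returns to its initial value.

**Theorem 3.** *Under (H1) and (H2), $0<\tau_*<\infty$, and*
$$V(\tau)=V_\infty\iff\tau\ge\tau_* .$$
*If $\tau<\tau_*$, two releases already cost less than $V_\infty$. If $\tau>\tau_*$, the single release is the only optimal schedule.*

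*Proof.* By (9) and Lemma 3, $d_v$ strictly decreases until the solution leaves $\mathcal G$, and strictly increases afterwards. So $\theta(v)>0$, and $d_v(t)<d_v(0)$ exactly when $0<t<\theta(v)$.

If $\tau<\tau_*$, choose $v$ with $\theta(v)>\tau$. The releases $v$ and $d_v(\tau)$ cost less than $v+d_v(0)=V_\infty$. Theorem 2 then shows that $\tau_*\le T_{\max}$.

Now let $\tau\ge\tau_*$, and consider a free arc of length $\tau$ in a critical schedule. If it starts outside $\mathcal G$, the deficit strictly increases on it by Lemma 3. If it starts in $\mathcal G$, it is the piece $[t',t'+\tau]$ of the solution issued from some $(0,v)$, with $d_v(t')\le d_v(0)$. Since $t'+\tau\ge\theta(v)$,
$$d_v(t'+\tau)\ge d_v(0)\ge d_v(t'),$$
and the first inequality is strict if $\tau>\tau_*$. So no arc lowers the deficit, and (10) gives $J\ge V_\infty$. The inequality is strict if $\tau>\tau_*$ and $N\ge1$. ∎

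The choice of period can change the stock by an arbitrarily large factor.

**Corollary 1.** *In model (1), fix $r_1,r_2$ and $K_0<K_2<K_1$, and let $\delta_1\to0$. Then $V_0=O(\ln(1/\delta_1))$, while $V_\infty\ge C^{-1}\delta_1^{-\kappa}$ with $\kappa=r_2K_1/(r_1K_2)$.*

*Proof.* By (5), condition (2) holds for small $\delta_1$, and $x^*-K_0$ is of exact order $\delta_1$. Hence $as^*=\kappa\ln(1/\delta_1)+O(1)$. Since $n$ and $g$ stay bounded, (12) gives the bound on $V_0$. By (8), $\sigma_x\ge a\sigma/c$, so $V_\infty\ge(K_2-x^*)e^{as^*}$. ∎

### 4.4 Short periods

Let $P$ be the $1$-periodic function equal to $\xi^3-\xi/4$ on $[-\frac12,\frac12]$. It is $C^1$. Define
$$\mathcal P(\nu)=\min_{\xi\in\mathbb R}\big\{\alpha^2P(\xi)+\beta^2P(\nu-\xi)\big\}.$$
This function is $1$-periodic, and Appendix C shows that it is not constant.

**Theorem 4.** *Under (H1) and (H2), as $\tau\to0$,*

$$V(\tau)=V_0+\frac{a\tau^2}{12}\int_0^{T_*}u_*^2\,dt+\frac{a\tau^3}{3}\,\mathcal P\Big(\frac{T_*}{\tau}\Big)+O(\tau^4).\tag{18}$$

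*For small $\tau$, no optimal schedule skips a date. After a shift of time, its dates satisfy $t_k=(k+\xi)\tau$ and $t_N=T_*-\eta\tau$, with $|\xi|,|\eta|\le\frac12+O(\tau)$. Up to errors $O(\tau^2)$, its amounts are*

$$u_0=\alpha\tau\big(\xi+\tfrac12\big),\qquad u_k=\tau u_*(t_k)\quad(0<k<N),\qquad u_N=\beta\tau\big(\eta+\tfrac12\big).\tag{19}$$

The proof is in Appendix B. The cubic term measures how well the calendar fits into the interval $[0,T_*]$. Its derivative in $\tau$ has the same order as that of the quadratic term, so it can destroy monotonicity. Whether it does is decided by
$$\Lambda=\int_0^{T_*}u_*^2\,dt-T_*\min(\alpha,\beta)^2 .$$

**Theorem 5.** *Assume (H1) and (H2).*

1. *If $\Lambda>0$, then $V$ is strictly increasing on some interval $(0,\tau_0)$.*
2. *If $\Lambda<0$, there are periods $\tau_j<\tau_j'$ tending to $0$ with $V(\tau_j)>V(\tau_j')$.*

The proof is in Appendix C. Section 5 gives an instance of the first case. The second also occurs.

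**Proposition 3.** *In any system satisfying (H1) and (H2), one can decrease $c$ on a small interval near $K_*$ so that both hypotheses persist and $\Lambda<0$.*

*Proof.* Choose a compact interval $I\subset(x_1,K_*)$, close enough to $K_*$ that $F>0$ and $aZR<\frac12\min(\alpha,\beta)$ on $I$. Replace $c$ by a smooth $\tilde c$ with $0<\tilde c\le c$, equal to $c$ outside $I$ and to $\varepsilon$ on a fixed subinterval.

The new rate $\hat u=aZR+\frac12\tilde cF$ is positive on $I$, so (H2) persists. The separatrix is unchanged to the left of $I$, so $x_1$, $\alpha$ and $\beta$ are unchanged. Now
$$\Lambda=\int_{x_1}^{K_*}\frac{\hat u^2-\min(\alpha,\beta)^2}{\tilde c\,Z}\,dx .$$
On $I$ the integrand is negative wherever $\tilde c$ is small, so it is bounded above uniformly in $\varepsilon$. On the subinterval it tends uniformly to $-\infty$ as $\varepsilon\to0$. ∎

## 5 Results for the Reference Parameters

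The mosquito parameters of [1] are $\psi_1=0.32667$, $\delta_1=0.03333$, $r_2=0.14667$, $K_0=30$, $K_1=374$ and $K_2=300$.

**Proposition 4.** *For these parameters $\Lambda>0$. Hence $V$ is strictly increasing near $\tau=0$.*

*Proof.* To the digits shown, $a=4.889\cdot10^{-4}$, $c=2.6144\cdot10^{-5}\,x(x-30)$, $g=116.495-1274.84/(x-30)$ and $n=g+300-x$. Direct evaluation gives:

| $x$ | $n$ | $g$ | $Z$ | $R$ | $g_x$ | $\ln\frac{x}{x-30}$ |
|---|---|---|---|---|---|---|
| $x^*=40.943$ | 259.06 | 0 | 0 | 259.1 | | 1.3195 |
| 44 | 281.43 | 25.43 | 84.61 | 476.1 | | 1.1451 |
| 50 | 302.75 | 52.75 | 126.38 | 608.3 | | 0.9163 |
| 70 | 314.62 | 84.62 | 163.17 | 725.6 | 0.797 | 0.5596 |
| 80 | 311.00 | 91.00 | 168.23 | 738.4 | 0.510 | |
| 150 | 255.87 | 105.87 | 164.59 | 690.9 | 0.089 | |
| 300 | 111.77 | 111.77 | 111.77 | 447.1 | 0.017 | |

The functions $n,g,Z,R$ are concave. The table gives $Z_x(80)>0$ and $R_x(80)>0$, so $Z$ and $R$ increase on $[x^*,80]$.

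By (8), $\sigma_x\ge aR/c$, and a primitive of $a/c$ is $-\frac{187}{300}\ln\frac x{x-30}$. A lower Riemann sum gives
$$\sigma(70)\ge259+0.6233\,(259\cdot0.174+476\cdot0.228+608\cdot0.356)>489>n(70)+Z(70).$$
Hence $x_1<70$.

The function $q=\sqrt{g/n}$ is increasing (Appendix A), and $F/R=1-(1+q)^{-2}-g_x$. Therefore
$$\hat u=R\Big[aZ+\tfrac12c\big(1-(1+q)^{-2}\big)-\tfrac12cg_x\Big].$$
Since $cg_x$ decreases, $\hat u$ strictly increases on $[x_1,80]$. In particular $\beta<\hat u(70)<52$.

The ratio $F/R$ increases and is positive at $80$. On $[80,150]$, log-concavity of $ZR$ thus gives $\hat u\ge aZR>55$.

On $[150,K_*]$ we have $F=(1-g_x)(2Z+g)-g_xn\ge1.82Z+72$. On $[150,300]$, where $c>0.47$ and $Z>111$, this gives $\hat u>64$. On $[300,K_*]$, where $c>2.1$, it gives $\hat u>75$.

So $\hat u>\beta$ on $(x_1,K_*]$, and $\Lambda>0$. ∎

The totals reported in [1] cannot all be global minima, so they do not settle the monotonicity question. From any initial state the optimal cost is nonincreasing in $T$, because the set $\{S_1<K_b\}$ is invariant. Yet for $\tau=7$ the reported total is $908.66$ at $T=70$ and $2949.52$ at $T=300$.

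## 6 Final Remarks

For the model of [1], the advice to release everything at once, suggested by scalar reductions, is correct exactly when $\tau\ge\tau_*$. At short periods the best schedule samples the rate $u_*$ during a fixed time $T_*$, and its excess over $V_0$ is given by (18).

Some questions remain open. We have no formula for $V$ at intermediate periods, and we have not computed $\tau_*$ numerically. Theorem 5 does not cover $\Lambda=0$. We do not know whether $\Lambda>0$ for all parameters of (1), nor whether $V$ increases on all of $(0,\tau_*)$ for the reference parameters. Finite deadlines enter only through the limit in Proposition 2.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** Put $q=\sqrt{g/n}$, so that $n/R=(1+q)^{-2}$. On $(x^*,K_*)$,
$$\hat u=ZR\,(a-Q),\qquad Q=\frac{c}{2Z}\Big(n_x-\frac{m_x}{(1+q)^2}\Big).$$
Since $\hat u$ changes sign, (H2) follows if $\{Q>0\}$ is an interval on which $Q$ strictly decreases.

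For model (1), $n$ is strictly concave with zeros $K_b$ and $K_*$, and $g$ is increasing and concave. By (2), $g(K_b)<0<g(K_2)$. So $g$ has a zero $x^*\in(K_b,K_2)$, and (H1) holds.

Next, $q^{-2}=1+(K_2-x)/g$. By concavity, its derivative is
$$-\frac{g+(K_2-x)g_x}{g^2}\le-\frac{g(K_2)}{g^2}<0 .$$
So $q$ increases. From (5),
$$Q=\frac{r_1}{2K_0K_1}\cdot\frac{x}{x-K_0}\cdot\frac1Z\cdot\Big[D-(x-K_0)^2\big(1-(1+q)^{-2}\big)\Big].$$
The bracket strictly decreases, so $\{Q>0\}$ is an interval. On it, $n_x>-(1+q)^{-2}\ge-(1+q^2)^{-1}$. Hence $(Z^2)_x=n\big(1+(1+q^2)n_x\big)>0$. All three variable factors of $Q$ are therefore positive and decreasing there.

For the Lotka–Volterra system, $c=r_1a_{12}x$, $n=(1-x)/a_{12}$ and $m=1-a_{21}x$. Then (H1) holds and $q$ increases. With $\varepsilon=a_{12}-1$ we have $(a_{21}-1)x=g+\varepsilon n$. So $Q$ is a positive multiple of
$$\frac{q+\varepsilon/q}{(1+q)^2}\,\big(a_{12}a_{21}-(1+q)^2\big).$$
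The $q$-derivative of the first factor has the sign of $q^2(1-q)-\varepsilon(1+3q)$. This is nonpositive for $\varepsilon\ge1/16$, since $q^2(1-q)\le q/4\le(1+3q)/16$ when $q\le1$. ∎

**Proposition 2.** For $S_1>K_0$ we have $\dot S_1\le c(S_1)n(S_1)$, and $n(K_b)=0$. So $\{S_1<K_b\}$ is forward invariant, which gives the monotonicity in $T$. Since $K_b<x^*$, also $V(\tau,T)\ge V(\tau)$.

Conversely, take a successful schedule. When $S_1$ first reaches $x^*$ we have $z>0$; discard all later releases. For $K_b<S_1<x^*$ we have $\dot z=-ang>0$ on $z=0$, so $S_1$ keeps decreasing. If it converged to some $x_\infty\in[K_b,x^*)$, then $S_2$ would converge to $m(x_\infty)>n(x_\infty)$. Then $\dot S_1$ would have a negative limit, which is impossible. So $S_1(T)<K_b$ for large $T$. ∎

## Appendix B. Proof of Theorem 4

All error terms are uniform in $k$. We write $Z_1=Z(s_1)$ and $\hat s_N=s(t_N)$. Note that $s_*(t)=\frac12\alpha t^2+O(t^4)$.

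### B.1 The cost of following $s_*$

**Lemma 5.** *Let $t_k=(k+\xi)\tau$ and $t_N=T_*-\eta\tau$, with $|\xi|,|\eta|\le1$. Let $s$ be continuous on $[t_0,t_N]$ and free on each $(t_k,t_{k+1})$, with $z$ bounded and $s(t_0)=0$. Suppose that $\epsilon=s-s_*$ satisfies $\epsilon(t_{k+1})-\epsilon(t_k)=O(\tau^3)$. Let $u_k$ be the jumps of $z$, where $z(t_0^-)=0$ and $z(t_N^+)=\zeta(\hat s_N)$. Then (19) holds, and*
$$\sum u_k=V_0+\frac{a\tau^2}{12}\int_0^{T_*}u_*^2\,dt+\frac{a\tau^3}{3}\Big[\alpha^2\Big(\xi^3-\frac\xi4\Big)+\beta^2\Big(\eta^3-\frac\eta4\Big)\Big]+O(\tau^4).$$

*Proof.* Summing the increments gives $\epsilon(t_k)=O(\tau^2)$. On each arc the derivatives of $\epsilon$ are bounded and $\dot\epsilon$ has mean $O(\tau^2)$. Hence $\epsilon=O(\tau^2)$ throughout, and $\dot\epsilon(\bar t_k)=O(\tau^2)$ at the midpoint $\bar t_k$ of the arc.

Since $\ddot\epsilon=\frac12\big(w'(s)-w'(s_*)\big)-U(s,z)$, Taylor's formula gives
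$$\dot\epsilon(\bar t_k+r)=-u_*(\bar t_k)\,r+E_k(r)+O(\tau^3),\qquad|r|<\tau/2,$$
where $E_k$ is even and $O(\tau^2)$. Evaluating at $r=\pm\tau/2$ gives (19). At the two ends one also uses $\dot s_*(t_0)=\alpha\xi\tau+O(\tau^3)$, the relation $s_1-\hat s_N=Z_1\eta\tau+O(\tau^2)$, and (11).

Now square and integrate. The product $rE_k(r)$ is odd, so each arc contributes $\tau^3u_*(\bar t_k)^2/12+O(\tau^5)$. By the midpoint rule,

$$\int_{t_0}^{t_N}\dot\epsilon^2dt=\frac{\tau^2}{12}\int_0^{T_*}u_*^2\,dt-\frac{\tau^3}{12}(\alpha^2\xi+\beta^2\eta)+O(\tau^4).\tag{20}$$

Integrating (6) gives
$$\sum u_k=\zeta(\hat s_N)+\int_0^{\hat s_N}b\,ds+a\int_{t_0}^{t_N}\big(z^2+w(s)\big)dt .$$
The equations for $s_*$ yield
$$z^2+w(s)=2\dot s_*^2+2\frac{d}{dt}(\dot s_*\epsilon)+\dot\epsilon^2+O(\tau^4).$$
The first two terms on the right are integrated using
$$2\int_0^{t_N}\dot s_*^2\,dt+2(\dot s_*\epsilon)(t_N)=2\int_0^{\hat s_N}Z\,ds+O(\tau^4),$$
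$$2\int_{t_0}^0\dot s_*^2\,dt-2(\dot s_*\epsilon)(t_0)=\tfrac13\alpha^2t_0^3+O(\tau^4),$$
where the second line uses $\epsilon(t_0)=-s_*(t_0)$. Thus
$$\sum u_k=\Phi(\hat s_N)+\tfrac a3\alpha^2\xi^3\tau^3+a\int_{t_0}^{t_N}\dot\epsilon^2dt+O(\tau^4).$$
By (11) and (14), $\Phi(\hat s_N)=V_0+\frac a3\beta^2\eta^3\tau^3+O(\tau^4)$. Inserting (20) finishes the proof. ∎

### B.2 Upper bound

Choose $\xi,\eta\in[-\frac12,\frac12]$ with $\xi+\eta\equiv T_*/\tau \pmod 1$ that attain $\mathcal P(T_*/\tau)$. Fix a large constant $C_0$. Move $\xi$ and $\eta$ by opposite amounts $O(\tau)$, modulo $1$, so that both lie in $[-\frac12+C_0\tau,\frac12]$. Since $P$ is Lipschitz, this changes $\alpha^2P(\xi)+\beta^2P(\eta)$ by $O(\tau)$.

Take the dates of Lemma 5 and prescribe $s(t_k)=s_*(t_k)-s_*(t_0)$. Consecutive values can be joined by free arcs with bounded $z$. Indeed, the mean velocity over a free arc of length $\tau$ is $C^1$-close to the initial velocity, uniformly on compact sets.

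Lemma 5 applies, with error constants independent of $C_0$. By (19), all jumps are positive when $C_0$ is large and $\tau$ is small. The final deficit is zero and free arcs preserve the sign of $d$, so this is a critical schedule. This proves the inequality "$\le$" in (18).

### B.3 Structure of optimal schedules and lower bound

Fix an optimal schedule. For small $\tau$ we have $N\ge1$, by Theorem 3.

*Step 1: localization.* By (13) and the upper bound, $\int(z-Y(s))^2dt=O(\tau^2)$. The function $z+Ct$ is nondecreasing, and $Y(s(t))$ is uniformly Hölder continuous. So a positive deviation $z-Y$ of fixed size persists for a fixed time afterwards, and a negative one for a fixed time before. Hence $\sup|z-Y(s)|\to0$ as $\tau\to0$. In particular, $s$ can cross $s_1$ only upward.

By (15) with $k=N-1$, we have $z\ge h$ at some time of the last arc, and $s<s_1$ at that time. Therefore $s\le s_1+O(\tau)$ up to time $t_{N+1}$. By Lemma 2, $U(s,z)$ is bounded below by a positive constant on $[t_{-1},t_{N+1}]$.

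*Step 2: no date is skipped.* By (17) and $\phi>0$, every critical point of $\phi$ on a free arc in $[t_{-1},t_{N+1}]$ is a strict maximum. Hence $\phi>1$ strictly between two successive positive releases. By Lemma 4, no date of the calendar lies between them.

So $u_k>0$ and $\phi(t_k)=1$ for $0\le k\le N$. Let $U_k$ be the value of $U$ at $t_k^+$. Rolle's theorem and (17) give $\dot\phi=O(\tau)$ on $(t_k,t_{k+1})$ for $0\le k<N$, and then

$$\phi=1+aU_k(t-t_k)(t_{k+1}-t)+O(\tau^3),\qquad\dot\phi=aU_k(t_k+t_{k+1}-2t)+O(\tau^2).\tag{21}$$

*Step 3: the two ends.* Before $t_0$ the state is the origin, where $U=\alpha$. By (17),
$$1\ge\phi(t_{-1})=1-\tau\big(1+O(\tau)\big)\dot\phi(t_0^-)-a\alpha\tau^2+O(\tau^3).$$
Together with $u_0>0$ and (21), this gives
$$-a\alpha\tau+O(\tau^2)\le\dot\phi(t_0^-)\le aU_0\tau+O(\tau^2).$$
By the jump relation in (17), $u_0=O(\tau)$, and so $U_0=\alpha+O(\tau)$. Define $\xi$ by $\dot\phi(t_0^-)=-2a\alpha\xi\tau$. Then $|\xi|\le\frac12+O(\tau)$.

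In the same way, $u_N>0$ and $\phi(t_{N+1})\le1$ give
$$-aU_{N-1}\tau+O(\tau^2)\le\dot\phi(t_N^+)\le aU_N\tau+O(\tau^2),$$
and $u_N=O(\tau)$. By Lemma 4, $\dot\phi(t_N^+)=a(\zeta-h)(\hat s_N)$. On $[0,s_1+O(\tau)]$, the function $\zeta-h=(\zeta^2-Z^2)/\zeta$ vanishes only at $s_1$, with derivative $-2\beta/Z_1$. Hence $\hat s_N=s_1+O(\tau)$, and both $U_{N-1}$ and $U_N$ equal $\beta+O(\tau)$. It follows that

$$\dot\phi(t_N^+)=2a\beta\,\frac{s_1-\hat s_N}{Z_1}+O(\tau^2),\qquad|s_1-\hat s_N|\le\tfrac12Z_1\tau+O(\tau^2).\tag{22}$$

*Step 4: the trajectory follows $s_*$.* Shift time so that $t_0=\xi\tau$. Put
$$\chi=\frac{\ln\phi}{2a},\qquad\omega=z-\dot\chi .$$
By (21), $\chi(t_k)=0$ and $\chi=O(\tau^2)$ on $[t_0,t_N]$. By (17), $\omega$ is continuous across releases, and
$$\dot\omega=\tfrac12w'(s)-(b+2a\omega)\dot\chi .$$
Consequently the continuous functions $\tilde s=s-\chi$ and $\tilde\omega=\omega+(b+2a\omega)\chi$ satisfy
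$$\dot{\tilde s}=\tilde\omega+O(\tau^2),\qquad\dot{\tilde\omega}=\tfrac12w'(\tilde s)+O(\tau^2).$$
At $t_0$ they equal $(0,\alpha\xi\tau)=(s_*,\dot s_*)(t_0)+O(\tau^2)$. The duration is at most $T_{\max}$, so Gronwall's inequality gives
$$s=s_*+O(\tau^2),\qquad\omega=\dot s_*+O(\tau^2)\qquad\text{on }[t_0,t_N].$$

Recall that $s\le s_1+O(\tau)$ throughout, and that $s_*$ first crosses $s_1$ at $T_*$, with speed $Z_1>0$. With (22), this gives $t_N=T_*-\eta\tau$, where $s_1-\hat s_N=Z_1\eta\tau+O(\tau^2)$ and $|\eta|\le\frac12+O(\tau)$. Finally, since $\chi$ vanishes at the dates,
$$\epsilon(t_{k+1})-\epsilon(t_k)=\int_{t_k}^{t_{k+1}}(\omega-\dot s_*)\,dt=O(\tau^3).$$

Lemma 5 now gives (19) and the cost of the schedule. We have $\xi+\eta\equiv T_*/\tau\pmod1$, and the two cubics in Lemma 5 equal $P(\xi)$ and $P(\eta)$ up to $O(\tau)$. This proves "$\ge$" in (18). ∎

## Appendix C. Proof of Theorem 5

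**Part 1.** We keep the optimal schedule and the notation of B.3. The Hamiltonian
$$H=pz+\phi\dot z=a(z^2-w)\phi-z\dot\phi$$
has a constant value $H_k$ on $(t_k,t_{k+1})$. It vanishes before $t_0$ and after $t_N$.

Keep $u_0,\dots,u_{N-1}$ fixed, vary the period, and adjust the last release so that the schedule stays critical. Lengthening the $k$th arc displaces the state along the vector field. By (16), the resulting cost $\mathcal J$ therefore satisfies

$$\mathcal J(\tau)=V(\tau),\qquad\frac{d\mathcal J}{d\tau}(\tau)=-\sum_{k=0}^{N-1}H_k.\tag{23}$$

At a date $t_k$, the quantity $H+\dot\phi^2/(4a)=a(\omega^2-w)$ has the same value $I_k$ on both sides. Using (17), an integration by parts, and (21),
$$
\begin{aligned}
I_{k+1}-I_k&=\frac1{2a}\int_{t_k}^{t_{k+1}}\dot\phi\,\ddot\phi\,dt
=\frac1{2a}\int_{t_k}^{t_{k+1}}B\dot\phi^2dt+\frac12\int_{t_k}^{t_{k+1}}\dot U(\phi^2-1)\,dt\\
&=\frac{a\tau^3}{6}\,\big[U(BU+\dot U)\big](t_k^+)+O(\tau^4).
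\end{aligned}
$$
Since $B=U_z$ and $\dot z=\frac12w'-U$, we have $BU+\dot U=U_sz+\frac12U_zw'$. By Step 4 this equals $\dot u_*+O(\tau)$, while $U=u_*+O(\tau)$. Summing over $k$, there is a number $E$, independent of $k$, such that
$$I_k=a\tau^2\Big(E+\frac{u_*(t_k)^2}{12}\Big)+O(\tau^3).$$

Because $H$ vanishes outside $[t_0,t_N]$, Steps 3 and 4 give $I_0=a\alpha^2\xi^2\tau^2$ and $I_N=a\beta^2\eta^2\tau^2+O(\tau^3)$. Hence
$$E=\alpha^2\big(\xi^2-\tfrac1{12}\big)+O(\tau)=\beta^2\big(\eta^2-\tfrac1{12}\big)+O(\tau)\le\tfrac16\min(\alpha,\beta)^2+O(\tau).$$
By (21),
$$H_k=I_k-\tfrac14a\tau^2u_*(t_k)^2+O(\tau^3)=a\tau^2\big(E-\tfrac16u_*(t_k)^2\big)+O(\tau^3).$$
Inserting this in (23),
$$\frac{d\mathcal J}{d\tau}(\tau)\ge\frac{a\tau}{6}\,\Lambda+O(\tau^2).$$

Suppose $\Lambda>0$. For each small $\tau$ we then have $V(\tau')\le\mathcal J(\tau')<V(\tau)$ for all $\tau'$ slightly below $\tau$. Since $V$ is continuous, its minimum on any interval $[\tau_1,\tau_2]$ of small periods is attained only at $\tau_1$. So $V$ is strictly increasing near $0$.

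**Part 2.** The function $\mathcal P$ is symmetric in $\alpha$ and $\beta$, so we may assume $\rho=\beta^2/\alpha^2\le1$. Put
$$\xi_0=\sqrt{(1+2\rho)/12}\le\tfrac12,\qquad\nu_0=\xi_0+\tfrac12 .$$
We claim that the minimum defining $\mathcal P(\nu_0)$ is attained at $\xi_0$.

Consider the $1$-periodic function $f(r)=P(\xi_0+r)+\rho P(\frac12-r)$. It satisfies $f'(0)=3\xi_0^2-\frac14-\frac\rho2=0$.

- On $[0,\frac12-\xi_0]$ both arguments lie in $[0,\frac12]$, so $f$ is convex and $f\ge f(0)$.
- On $[-\frac12-\xi_0,0]$, $f$ is a cubic polynomial, and $f(r)-f(0)=r^2\big(A+(1-\rho)r\big)$ for a constant $A$. The last factor is nonnegative at the left endpoint, by periodicity and the previous case. It is nondecreasing, so $f\ge f(0)$ here too.

These two intervals cover a period, which proves the claim. Since $P(\frac12)=0$ and $P'(\frac12)=\frac12$, for small $\varepsilon>0$ we get
$$\mathcal P(\nu_0-\varepsilon)\le\alpha^2P(\xi_0)+\beta^2P(\tfrac12-\varepsilon)=\mathcal P(\nu_0)-\tfrac12\beta^2\varepsilon+O(\varepsilon^2).$$
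In particular $\mathcal P$ is not constant.

Take $\tau_j=T_*/(j+\nu_0)$ and $\tau_j'=T_*/(j+\nu_0-\varepsilon)$. Then $\tau_j'-\tau_j=\varepsilon\tau_j^2/T_*+O(\tau_j^3)$, and (18) gives
$$V(\tau_j')-V(\tau_j)\le\frac{a\varepsilon\tau_j^3}{6T_*}\big(\Lambda+O(\varepsilon)\big)+O(\tau_j^4).$$
If $\Lambda<0$, the right side is negative for a fixed small $\varepsilon$ and all large $j$. ∎
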